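# Online Minimization Knapsack with Many Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Han and Makino showed that one knapsack can be covered online at a constant multiple of the optimal cost, provided that items are removable. We ask what happens when $m$ unit knapsacks have to be covered. Items arrive one by one, a discarded item is lost, and the algorithm pays for all the items it holds. Held items may be moved between knapsacks, and running time is not restricted; we show that both allowances are needed (the second unless P = NP). Our results are the following.

- (i) We give a deterministic algorithm with competitive ratio $\ln m+O(\log\log m)$.
- (ii) We give a randomized algorithm with competitive ratio $(1+o(1))\ln m/\ln\ln m$ against an oblivious adversary.
- (iii) We prove that both ratios are optimal up to a factor $1+o(1)$ as $m\to\infty$.
- (iv) We give a deterministic 2-competitive algorithm for every $m$ when the cost of each item equals its size.

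## 1 Introduction

In the minimization knapsack problem (Min-Knapsack), each item has a size and a cost, and one looks for a cheapest set of items that covers a knapsack. Han and Makino [7] introduced its online version with removable items and found a contrast with the maximization problem (Max-Knapsack). Online Min-Knapsack has an 8-competitive deterministic algorithm, whereas no deterministic algorithm for online Max-Knapsack has a bounded ratio [8, 9].

In this paper, we ask whether this advantage of covering over packing survives when there are $m$ knapsacks. It turns out to be reversed. Max-Knapsack is known to have a constant ratio as soon as $m\ge2$. We show that the ratio of Min-Knapsack tends to infinity with $m$, and we determine its growth, including the leading constant, both with and without randomization.

**Related work:** For one knapsack, Han and Makino [7] also gave a $2e$-competitive randomized algorithm, a deterministic lower bound of 2, and the optimal deterministic ratio 1.618 for the case where cost equals size. Removable items were introduced for Max-Knapsack by Iwama and Taketomi [8]. Resource augmentation was studied by Iwama and Zhang [9], and buffers by Han, Kawase, Makino and Yokomaku [6]. For maximizing the total profit in $m$ knapsacks with removable items, Cygan, Jeż and Sgall [3] gave a deterministic $3m/(m-1)$-competitive algorithm for $m\ge 2$ and a randomized 3-competitive algorithm. Neither needs to move items between knapsacks.

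The offline version of our problem is called the min-cost covering problem by Fukunaga and Korf [4]. Online bin covering, without migration [2] or with it [1], is a different problem: its items have no costs, and the number of covered bins is maximized. We know of no earlier bounds for online Min-Knapsack with $m\ge2$.

**Our results:** We prove that, as $m\to\infty$, the optimal competitive ratio is

$$(1+o(1))\ln m\quad\text{for deterministic algorithms},\qquad (1+o(1))\frac{\ln m}{\ln\ln m}\quad\text{for randomized algorithms}.$$

Here held items can be repacked, running time is unrestricted, and randomized algorithms face an oblivious adversary. We do not improve the bounds for $m=1$.

Both upper bounds come from one algorithm. It holds a cover, together with a *kernel* from which a new cover can be built when the optimal cost falls well below a budget $b$. The $i$th most expensive item in the main part of the kernel costs at most $b/i$, which accounts for the term $\ln m$. The budget is always kept below, or only slightly above, the optimal cost. If it is lowered in large steps with a random offset, then the kernel is usually much cheaper than in the worst case, and a factor $\ln\ln m$ is saved.

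For the lower bounds, we construct items of cost zero that nearly cover the knapsacks in many prescribed ways and in no other way. Each way leaves its own list of gaps. The adversary makes these ways available one after another, and an algorithm cannot afford to be ready for all of them. The instances use exponentially many items and very small differences in size.

Table 1 compares the two problems. Bold entries are proved in this paper.

Table 1: Competitive ratios for general removable items

| | | Max-Knapsack | Min-Knapsack |
|---|---|---|---|
| $m=1$ | deterministic | unbounded [8, 9] | $\le 8$ [7] |
| | randomized | $\le 2$ [3] | $\le 2e$ [7] |
| $m\to\infty$ | deterministic | $\le 3+o(1)$ [3] | **(1 + o(1)) ln m, optimal** |
| | randomized | $\le 3$ [3] | **(1 + o(1)) ln m / ln ln m, optimal** |

Section 2 defines the model and explains its two allowances. Section 3 gives the algorithms and Section 4 the lower bounds. Section 5 treats items whose costs equal their sizes.

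## 2 Preliminaries

An item $d$ has a size $s(d)>0$ and a cost $c(d)\ge0$. For a set $U$ of items, $s(U)$ and $c(U)$ denote the sums. We call $U$ a *cover* if it can be partitioned into $m$ sets, each of size at least 1.

> **Problem $m$-Min-Knapsack**
>
> Input: A set of items $D=\{d_1,\dots,d_n\}$.
>
> Output: A cover $F\subseteq D$ of minimum cost. This cost is denoted by $OPT(D)$.

In the online problem, $m$ is known in advance but $n$ is not. Let $D(t)=\{d_1,\dots,d_t\}$ and $F(0)=\emptyset$. In round $t$, the algorithm sees $d_t$ and chooses a set $F(t)\subseteq F(t-1)\cup\{d_t\}$ to hold. Its cost on the input $D(t)$ is $c(F(t))$ if $F(t)$ is a cover, and $+\infty$ otherwise. It is *$R$-competitive* if its expected cost is at most $R\cdot OPT(D)$ for every fixed input sequence $D$ that is a cover.

For $m=1$ this is the model of [7], where discarded items may not even be remembered. Our algorithms obey that restriction, and our lower bounds do not need it.

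In our model, held items are not tied to particular knapsacks, and there is no bound on running time. The next lemma gives the reason.

**Lemma 1** *Let $m\ge2$.*

- *(i) If an accepted item must be assigned to a knapsack on arrival and can never be moved to another one, then no algorithm has a finite competitive ratio.*
- *(ii) Unless P = NP, no deterministic polynomial time algorithm has a finite competitive ratio.*

*Proof.* For (i), all costs are 1. The input starts with two items of size $1/3$. It continues either with two items of size $2/3$ and $m-2$ items of size 1, or with one item of size $1/3$ and $m-1$ items of size 1. Both inputs are covers of total size exactly $m$. The first two items must be in different knapsacks for the first input, and in the same knapsack for the second. Hence the algorithm fails on one of the inputs with probability at least $1/2$.

For (ii), scale an instance of Partition to total size 2. Present its items and $m-2$ items of size 1, all with cost 0, and also $m$ items with size and cost 1. An algorithm with a finite ratio ends with cost 0 if and only if the Partition instance has a solution. $\square$

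## 3 Algorithms for general costs

Throughout this section, $r\ge2$ is an integer to be chosen later, and

$$\varepsilon=\frac1{2+\ln m},\qquad \gamma=3+2\ln\frac1\varepsilon .$$

Whenever items are sorted, ties are broken by arrival time.

### 3.1 A kernel for a given budget

Let $b>0$. An item is *$b$-cheap* if its cost is at most $b/m$, and *$b$-costly* otherwise. A set is *$b$-harmonic* if its $i$th most expensive item costs at most $b/i$ for every $i$. Equivalently, for every integer $q\ge1$, at most $q-1$ of its items cost more than $b/q$. These are cardinality bounds on a nested family of sets, so the $b$-harmonic sets are the independent sets of a laminar matroid.

For a set $U$ of items, we define two subsets.

- Sort the $b$-cheap items of $U$ by nondecreasing $c/s$. Let $G_b(U)$ be the shortest initial segment of cost at least $2b$, or the whole list if there is no such segment.
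- Scan the $b$-costly items of $U$ by nonincreasing size, and take an item whenever the set taken remains $b$-harmonic. Let $H_b(U)$ be the resulting set.

The *kernel* is $K_b(U)=G_b(U)\cup H_b(U)$. A $b$-harmonic set has fewer than $m$ items that are $b$-costly. Therefore

$$c(G_b(U))\le3b,\qquad |H_b(U)|<m,\qquad c(H_b(U))\le(1+\ln m)\,b. \tag{1}$$

The set $G_b$ is essentially a class of Algorithm B in [7], with the cost threshold divided by $m$. Treating light items by density and the others by one-for-one exchanges also appears in [6]. Replacing a budget constraint by a matroid is a known device; see, e.g., [5].

We first show that the kernel can be maintained online.

**Lemma 2** *(i) $K_b(U\cup\{d\})\subseteq K_b(U)\cup\{d\}$. (ii) If $K_b(U)\subseteq U'\subseteq U$, then $K_b(U')=K_b(U)$.*

*Proof.* A cheap item is left out exactly when the cheap items before it cost at least $2b$ in total. A costly item is left out exactly when it is spanned, in the matroid, by the costly items before it. Both conditions persist when an item is added, which proves (i). Each decision in the two scans depends only on the current item and on the items already taken. Thus deleting items that were left out changes no decision, which proves (ii). $\square$

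Let $h_1,h_2,\dots$ be the items of $H_b(U)$ in nonincreasing order of cost. For every $b$-costly item $f\in U\setminus H_b(U)$, there is an integer $q=q(f)\ge1$ such that

$$f,h_1,\dots,h_{q-1}\text{ all cost more than }b/q,\quad\text{and}\quad h_1,\dots,h_{q-1}\text{ are scanned before }f. \tag{2}$$

Indeed, $f$ was refused because, for some $q$, it costs more than $b/q$ and $q-1$ such items had already been taken. No further such item can be taken, so these are $h_1,\dots,h_{q-1}$. Each of them is at least as large as $f$.

**Lemma 3** *If $U$ contains a cover of cost at most $(1-\varepsilon)b$, then $K_b(U)$ contains a cover of cost at most $\gamma b$.*

*Proof.* Let $O$ be the given cover, and fix its partition among the knapsacks. Write $G=G_b(U)$ and $H=H_b(U)$. We replace the cheap items of $O$ by items of $G$, and the costly items by items of $H$, without decreasing the size in any knapsack.

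*Cheap items.* If $G$ contains all cheap items of $U$, no replacement is needed. Otherwise $c(G)\ge2b$. Let $y_i$ be the total cost of the cheap items of $O\setminus G$ in knapsack $i$. Since $c(O\cap G)+\sum_iy_i\le b$, we have
$$c(G\setminus O)\ge b+\sum_{i=1}^m y_i .$$
Every item of $G$ costs at most $b/m$. Hence we can greedily choose disjoint sets $G_1,\dots,G_m\subseteq G\setminus O$ with $y_i\le c(G_i)\le y_i+b/m$.

Let $\lambda>0$ be the largest value of $c/s$ in $G$. Then $s(G_i)\ge y_i/\lambda$, while the cheap items of $O\setminus G$ in knapsack $i$ have total size at most $y_i/\lambda$. So $G_i$ can replace them. In both cases, the cheap items of the new cover lie in $G$ and cost at most $3b$.

*Costly items.* List the costly items of $O$ as $f_1,f_2,\dots$, with those in $H$ first and the others in nondecreasing order of $q(\cdot)$. Let $S_k=c(f_1)+\dots+c(f_k)$ and $S_0=0$. In this order, we assign to the items $f_k$ distinct representatives $f'_k\in H$ such that

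$$s(f_k')\ge s(f_k)\qquad\text{and}\qquad c(f_k')\le\frac{2c(f_k)}{1-S_{k-1}/b}. \tag{3}$$

An item in $H$ represents itself. Suppose that $f_k\notin H$, and put $q=q(f_k)$. Let $p$ be the number of items among $h_1,\dots,h_{q-1}$ that are already used. Each of them represents either itself or an item $f_l$ with $q(f_l)\le q$. By (2), the represented item costs more than $b/q$ in both cases, and so does $f_k$. Consequently
$$pb/q\le S_{k-1}\qquad\text{and}\qquad (p+1)b/q<S_k<b .$$

In particular $q-p\ge2$. One of the $p+1$ items $h_{q-1-p},\dots,h_{q-1}$ is unused, and we take it as $f'_k$. It is at least as large as $f_k$ by (2), and
$$c(f'_k)\le\frac b{q-1-p}\le\frac{2b}{q-p}=\frac{2b/q}{1-p/q}\le\frac{2c(f_k)}{1-S_{k-1}/b}.$$
This proves (3). Since $1/(1-x/b)$ is increasing on $[0,b)$,
$$\sum_kc(f_k')\le2\int_0^{(1-\varepsilon)b}\frac{dx}{1-x/b}=2b\ln\frac1\varepsilon .$$
Adding the cost of the cheap items gives at most $\gamma b$. $\square$

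The budget will decrease over time, so we also hold the kernels for smaller budgets. Define
$$W_b(U)=\bigcup_{j\ge0}K_{b/r^j}(U).$$
This union can be computed, since for all large $j$ the kernel is just the set of items of cost zero. The next lemma shows that the term $\ln m$ is paid only once.

**Lemma 4** $c(W_b(U))\le(\ln m+9)\,b$.

*Proof.* We claim that a $b$-costly item $f\in U\setminus H_b(U)$ does not belong to $H_{b/r}(U)$. Let $q=q(f)$ and $p=\lceil q/r\rceil$. Since $(p-1)r\le q-1$, we can define
$$I=\{h_r,h_{2r},\dots,h_{(p-1)r}\}.$$
This set is $(b/r)$-harmonic, because $c(h_{ir})\le b/(ir)$. The $p$ items of $I\cup\{f\}$ all cost more than $b/q\ge(b/r)/p$, so $I\cup\{f\}$ is not $(b/r)$-harmonic. The items of $I$ are $(b/r)$-costly and precede $f$. Thus $f$ is spanned by earlier items in the scan for $b/r$, and the claim follows.

Hence $H_{b/r}(U)\setminus H_b(U)$ consists of fewer than $m$ items, all $b$-cheap, and costs at most $b$. We apply this to each budget $b/r^j$ and use (1) to obtain
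$$c(W_b(U))\le(1+\ln m)b+\sum_{j\ge0}\frac b{r^j}+\sum_{j\ge0}\frac{3b}{r^j}\le(\ln m+9)b.\qquad\square$$

### 3.2 A deterministic algorithm

Fix $\xi\in[0,1)$, and call the numbers $r^{j+\xi}$ ($j\in\mathbb Z$) *levels*. Let $t_0$ be the first round in which $D(t)$ is a cover. Before that round, the algorithm keeps every item. From then on it maintains a level $b$ and a cover $C$.

> **Algorithm M$(r,\xi)$ for $t\ge t_0$**
>
> 1. Let $E:=F(t-1)\cup\{d_t\}$. If the items of cost zero in $E$ form a cover, keep only these, reject all later items, and halt.
> 2. If $t=t_0$, let $C:=E$ and let $b$ be the smallest level with $b\ge c(E)$.
> 3. While $K_b(E)$ contains a cover of cost at most $\gamma b$, let $C$ be such a cover and set $b:=b/r$.
> 4. Let $F(t):=C\cup W_b(E)$.

Step 3 terminates, since every cover in the finite set $E$ has positive cost once Step 1 is passed.

**Lemma 5** *At the end of a round $t\ge t_0$, if the algorithm has not halted, then $F(t)$ is a cover,*
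$$b<\frac{OPT(D(t))}{1-\varepsilon},\qquad\text{and}\qquad c(F(t))\le(\ln m+9+\gamma r)\,b .$$

*Proof.* We first show by induction on $t$ that $K_{b'}(E)=K_{b'}(D(t))$ for every level $b'$ not exceeding the value of $b$ at the start of Step 3. For $t=t_0$ we have $E=D(t)$. For $t>t_0$, the inductive hypothesis and Step 4 give $K_{b'}(D(t-1))\subseteq F(t-1)$. Lemma 2 (i) then gives $K_{b'}(D(t))\subseteq E\subseteq D(t)$, and Lemma 2 (ii) gives the equality.

When Step 3 ends, $K_b(D(t))$ therefore contains no cover of cost at most $\gamma b$. By Lemma 3, $OPT(D(t))>(1-\varepsilon)b$. The set $C$ is always a cover, and Steps 2 and 3 maintain $c(C)\le\gamma rb$. Together with Lemma 4, this proves the remaining assertions. $\square$

**Theorem 1** *Algorithm M$(2,0)$ has competitive ratio at most $\ln m+4\ln\ln m+O(1)$ as $m\to\infty$.*

*Proof.* After halting, the algorithm has cost zero. Otherwise Lemma 5 bounds the ratio by
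$$\frac{\ln m+9+2\gamma}{1-\varepsilon}=\bigl(\ln m+15+4\ln(2+\ln m)\bigr)\Bigl(1+\frac1{1+\ln m}\Bigr).\qquad\square$$

### 3.3 A randomized algorithm

Shifting geometric levels at random is a standard technique [10], used in [7] to gain a constant factor. Here it gains more, because the term $\ln m$ in Lemma 5 is not multiplied by $r$, and so $r$ can be large. Let RM be algorithm M$(r,\xi)$ with $r=2+\lfloor(\ln m)/\gamma^2\rfloor$ and with $\xi$ uniform in $[0,1)$.

**Theorem 2** *Against an oblivious adversary, algorithm RM has competitive ratio at most $(1+o(1))\ln m/\ln\ln m$ as $m\to\infty$.*

*Proof.* Fix the input and a round $t\ge t_0$, and put $P=OPT(D(t))/(1-\varepsilon)$. If $P=0$, then the algorithm has halted by Lemma 5. Otherwise let $b^*$ be the largest level smaller than $P$. Then $b^*=Pr^{-x}$ with $x$ uniform in $(0,1]$, so
$$\mathbb E[b^*]=P\int_0^1r^{-x}dx\le\frac P{\ln r}.$$
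By Lemma 5, the cost is always at most $(\ln m+9+\gamma r)b^*$. The ratio is thus at most
$$\frac{\ln m+9+\gamma r}{(1-\varepsilon)\ln r}.$$
Since $\gamma=\Theta(\ln\ln m)$, we have $\gamma r=o(\ln m)$ and $\ln r=(1-o(1))\ln\ln m$. $\square$

## 4 Matching lower bounds

The lower bound in [7] uses an item of cost zero to leave a small gap that a discarded item would have filled. With many knapsacks, the adversary can leave $q$ gaps, each requiring an item of cost at least $B/q$. Being ready for every $q$ costs about $B\ln m$.

One such surprise is not enough, since the algorithm can go on using its old cover. The adversary has to repeat it with decreasing $B$, in such a way that the items of cost zero do not combine into an unintended cover. Section 4.1 arranges this.

### 4.1 The instances

A set $X$ of items *satisfies* a vector $\rho\in\mathbb R_{\ge0}^{m-1}$ if it has disjoint subsets $X_1,\dots,X_{m-1}$ with $s(X_i)\ge\rho_i$ for all $i$. The next lemma expresses any disjunction of such conditions, with small enough entries, by one covering instance.

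**Lemma 6** *For all integers $m\ge2$ and $N\ge1$, there is an $\eta>0$ with the following property. For any $\rho^1,\dots,\rho^N\in[0,\eta]^{m-1}$, there is a set $Z$ of items such that, for every set $X$ of further items with $s(X)\le\eta$, the set $Z\cup X$ is a cover if and only if $X$ satisfies some $\rho^j$.*

*Proof.* The items of $Z$ are the points of $V=\{1,\dots,m\}^N$. Call the sets $V_{j,i}=\{v\in V\mid v_j=i\}$ *slices*, with *direction* $j$. Let $A$ be the affine space of all $w\in\mathbb R^V$ that give every slice weight 1. It contains the positive constant vector with entries $m^{1-N}$.

Suppose that a set $U\subseteq V$ has $w(U)=1$ for all $w\in A$. Then its indicator function is a linear combination of those of the slices, so it has the form $\sum_jf_j(v_j)$. If two of the functions $f_j$ were nonconstant, this sum would take at least three values. So $U$ is a union of slices of one direction, and $w(U)=1$ shows that it is a single slice.

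For any other $U$, the equation $w(U)=1$ therefore defines a proper, possibly empty, affine subspace of $A$. Choose a positive $w\in A$ outside these finitely many subspaces. Let $\delta>0$ be the minimum of $|w(U)-1|$ over all sets $U$ that are not slices. Choose $\eta>0$ with
$$(2Nm+1)\eta<\min\Bigl\{\frac\delta m,\ \min_v w(v)\Bigr\}.$$

Given the vectors $\rho^j$, put $g_j(i)=-\rho^j_i$ for $i<m$ and $g_j(m)=\sum_{i<m}\rho^j_i$. Define
$$s(v)=w(v)+m^{1-N}\sum_{j=1}^Ng_j(v_j).$$
Each $g_j$ sums to zero, so $s(V_{j,i})=1+g_j(i)$. Moreover,
$$\sum_v|s(v)-w(v)|\le\sum_{j,i}|g_j(i)|\le2Nm\eta,$$
so all sizes are positive. If $X$ satisfies $\rho^j$, then the slices of direction $j$, completed by $X$, cover the knapsacks.

Conversely, let $Z\cup X$ be a cover, and let $U_1,\dots,U_m$ be the partition of $V$ induced by the knapsacks. Then $w(U_i)\ge1-(2Nm+1)\eta>1-\delta/m$ for all $i$. These weights sum to $m$, so also $w(U_i)<1+\delta$. Hence every $U_i$ is a slice. Slices of different directions intersect, so the sets $U_i$ are the $m$ slices of one direction $j$. It follows that $X$ satisfies $\rho^j$. $\square$

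The instances depend on an integer $T\ge1$ and a finite set $\mathcal B$ of positive budgets with $1\in\mathcal B$. Put $\kappa=5^{T+1}$, and assume that $m\ge4\kappa$. Let
$$Q=\{2\kappa,\dots,\lfloor m/2\rfloor\},\qquad\Lambda=\sum_{q\in Q}\frac1q .$$
Then
$$\ln m-\ln(4\kappa)\le\Lambda\le\ln m. \tag{4}$$

A *request* is a pair $(q,B)\in Q\times\mathcal B$. Give the requests distinct *labels* in $(0,1/2)$, and let $\mu\in(0,1/2]$ be at most the distance between any two labels. Let $\eta$ be given by Lemma 6 for $N=(T+1)|Q||\mathcal B|$. We use two kinds of items besides those of Lemma 6.

- The *stock* contains, for every request $(q,B)$, $q$ items of cost $B/q$. A stock item of cost $c$ has size $x(c)$, which we also call its *scale*.
- For $k\in\{0,\dots,T\}$ and a request with label $u$, the corresponding *keys* are $5^k$ items of size $(1+u)y_k$ and $5^k$ items of size $(1-u)y_k$. They have cost zero and scale $y_k$.

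For each $k$, an input will contain the keys of only one request. It thus contains fewer than $\kappa$ keys.

Let $c_1>c_2>\cdots$ be the distinct costs in the stock, and let $\nu$ be $\kappa$ plus the number of stock items. We choose
$$y_0,\ y_1,\ \dots,\ y_T,\ x(c_1),\ x(c_2),\ \dots$$
to be the geometric sequence with first term $\eta/(2\nu)$ and ratio $\mu/(2\nu)$. Every key or stock item is smaller than twice its scale. Hence the keys and stock items of an input have total size less than $\eta$, and for every scale $\sigma$,

$$\text{those of scale smaller than }\sigma\text{ have total size less than }\mu\sigma. \tag{5}$$

For each $k$ and each request $(q,B)$, form a vector consisting of the $2\cdot5^k$ sizes of the corresponding keys, followed by $q$ entries $x(B/q)$. We call the first $2\cdot5^k$ entries its *lock*. Since $2\cdot5^k+q<m$, we can pad the vector with zeros to length $m-1$. All entries are at most $\eta$. Let $Z$ be the set given by Lemma 6 for these $N$ vectors, and give its items cost zero.

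The input starts with $Z$ and the stock. It continues with *phases* $0,\dots,T$. In phase $k$, the adversary selects a request $(q_k,B_k)$ and presents the keys corresponding to $k$ and this request. We always take $(q_0,B_0)=(2\kappa,1)$. Note that $Z$ and the stock do not depend on the selected requests.

For a set $F$, let $a_i(F)$ be the cost of its $i$th most expensive stock item, or 0 if there is no such item. We say that $F$ *meets* $(q,B)$ if $a_{q-\kappa}(F)\ge B/q$.

**Lemma 7** *After phase $k$, the optimal cost is at most $B_k$, and every cover among the items presented meets one of $(q_0,B_0),\dots,(q_k,B_k)$.*

*Proof.* The keys of phase $k$ and $q_k$ stock items of cost $B_k/q_k$ satisfy one of the vectors. Together with $Z$, they form a cover of cost $B_k$.

Let $F$ be any cover. Then $Z\cup F$ is a cover. By Lemma 6, $F\setminus Z$ satisfies the vector of some index $j$ and some request $(q,B)$, with label $u$, say. Fix disjoint subsets serving the entries of this vector. We show that $j\le k$ and $(q,B)=(q_j,B_j)$.

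Put $p=5^j$. The phases before $j$ supply at most $(p-1)/2$ keys, which we call *old*. Each of the $2p$ entries of the lock exceeds $y_j/2\ge\mu y_j$. By (5), an entry of the lock that receives no old key needs a key of phase $j$. Such an entry exists, so $j\le k$. Let $u'$ be the label of $(q_j,B_j)$.

Suppose that $u'<u$. By (5), one key of phase $j$ together with all items of smaller scale has size less than $(1+u'+\mu)y_j\le(1+u)y_j$. So each of the $p$ larger entries needs two keys of phase $j$, unless it receives an old key. The lock then needs at least $3p-2\cdot\frac{p-1}2=2p+1$ keys of phase $j$, but there are only $2p$.

Suppose that $u'>u$. One smaller key of phase $j$ together with all items of smaller scale has size less than $(1-u'+\mu)y_j\le(1-u)y_j$. So every entry of the lock needs an old key, a larger key of phase $j$, or two smaller keys of phase $j$. Then at most $\frac{p-1}2+p+\frac p2<2p$ of these entries are served, which is again impossible.

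Thus $u'=u$, that is, $(q,B)=(q_j,B_j)$. By (5), each of the $q$ entries $x(B/q)$ receives a key or a stock item of cost at least $B/q$. There are fewer than $\kappa$ keys, so $F$ meets $(q_j,B_j)$. $\square$

Let $F_k$ be the set held by an algorithm after phase $k$. We call a phase $k\ge1$ *anticipated* if $F_{k-1}$ meets $(q_k,B_k)$.

**Lemma 8** *If none of the phases $1,\dots,T$ is anticipated and $F_T$ is a cover, then $c(F_T)\ge1/2$.*

*Proof.* No stock item arrives during the phases, so $a_i(F_k)$ is nonincreasing in $k$. Hence $F_T$ meets none of the requests of phases $1,\dots,T$. By Lemma 7 it meets $(2\kappa,1)$, so it contains $\kappa$ items of cost at least $1/(2\kappa)$. $\square$

### 4.2 Deterministic algorithms

**Theorem 3** *As $m\to\infty$, every deterministic algorithm for online $m$-Min-Knapsack has competitive ratio at least $\ln m-O(\sqrt{\ln m\,\ln\ln m})$.*

*Proof.* Let
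$$T=\lceil\sqrt{\ln m\,\ln\ln m}\,\rceil,\qquad \delta=\frac{\ln(2\ln m)}T,\qquad B_k=e^{-\delta k},$$
and let $\mathcal B=\{B_0,\dots,B_T\}$. For large $m$ we have $m\ge4\kappa$. Suppose that an algorithm is $R$-competitive with $R<e^{-\delta}\Lambda$.

Consider a phase $k\ge1$. The input may end after phase $k-1$, so Lemma 7 gives
$$\sum_{q\in Q}a_{q-\kappa}(F_{k-1})\le c(F_{k-1})\le RB_{k-1}<\Lambda B_k=\sum_{q\in Q}\frac{B_k}q .$$
Thus there is a $q_k\in Q$ such that $F_{k-1}$ does not meet $(q_k,B_k)$. The adversary selects this request.

No phase is then anticipated. By Lemma 8, the final cost is at least $1/2$, while the optimal cost is at most $B_T=1/(2\ln m)$. This gives $R\ge\ln m\ge\Lambda$, a contradiction. Therefore, by (4),
$$R\ge e^{-\delta}\Lambda\ge\ln m-\ln(4\cdot5^{T+1})-\delta\ln m=\ln m-O(\sqrt{\ln m\,\ln\ln m}).\qquad\square$$

### 4.3 Randomized algorithms

To obtain the leading constant 1, the adversary now chooses both the number of gaps and the next budget at random.

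**Theorem 4** *As $m\to\infty$, every randomized algorithm for online $m$-Min-Knapsack has competitive ratio at least $(1-o(1))\ln m/\ln\ln m$, even against an oblivious adversary.*

*Proof.* Fix $\delta\in(0,1)$. Let $\theta$ be uniform on $\{1/\ell,2/\ell,\dots,1\}$. Then $\Pr[\theta\le z]\le z$ for every $z\ge0$. Also, $\mathbb E[\ln(1/\theta)]=\ln\ell-(\ln\ell!)/\ell$ tends to 1 as $\ell\to\infty$. Fix $\ell$ so that this expectation exceeds $1-\delta$.

Let $T=\lceil(\ln\ln m)/(1-\delta)\rceil$, and let $\mathcal B$ be the set of products of at most $T$ values of $\theta$. For large $m$ we have $m\ge4\kappa$, and (4) gives $\Lambda=(1-o(1))\ln m$.

For $k=1,\dots,T$, choose $q_k=q$ with probability $1/(q\Lambda)$ for $q\in Q$. Put $B_k=\theta_kB_{k-1}$, where $\theta_k$ is distributed as $\theta$. All these choices are independent of each other and of the algorithm.

Suppose that an algorithm is $R$-competitive with $R<\infty$. Condition on the earlier requests and on $F_{k-1}$. The probability that phase $k$ is anticipated is then
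$$\sum_{q\in Q}\frac1{q\Lambda}\Pr\Bigl[\theta_k\le\frac{q\,a_{q-\kappa}(F_{k-1})}{B_{k-1}}\Bigr]\le\sum_{q\in Q}\frac{a_{q-\kappa}(F_{k-1})}{\Lambda B_{k-1}}\le\frac{c(F_{k-1})}{\Lambda B_{k-1}}.$$
For each fixed choice of the earlier requests, Lemma 7 gives $\mathbb E[c(F_{k-1})]\le RB_{k-1}$. So each phase is anticipated with probability at most $R/\Lambda$.

By the weak law of large numbers, $B_T\le e^{-(1-\delta)T}\le1/\ln m$ with probability $1-o(1)$. The set $F_T$ is a cover with probability 1, since $R$ is finite. Lemmas 7 and 8 and the union bound now give
$$R\ge\mathbb E\Bigl[\frac{c(F_T)}{B_T}\Bigr]\ge\frac{\ln m}2\Bigl(1-\frac{TR}\Lambda-o(1)\Bigr).$$
Since $\Lambda\le\ln m$, this implies $R(T+2)/\Lambda\ge1-o(1)$. Hence
$$R\ge(1-\delta-o(1))\frac{\ln m}{\ln\ln m}.$$
As $\delta$ was arbitrary, the theorem follows. $\square$

## 5 Items whose costs equal their sizes

The growth in $m$ disappears when $c(d)=s(d)$ for every item. Call an item *modest* if its size is at most 2, and *huge* otherwise. Let $k(t)$ be the largest number of unit knapsacks that the modest items of $D(t)$ can cover.

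> **Algorithm P**
>
> 1. As long as $k(t)<m$, keep all modest items and the $m-k(t)$ smallest huge items (all huge items, if there are fewer).
> 2. In the first round with $k(t)\ge m$, keep an inclusion-minimal cover consisting of modest items, reject all later items, and halt.

Since $k(t)$ is nondecreasing, Step 1 never asks for a discarded item.

**Theorem 5** *If every item has cost equal to its size, then algorithm P is 2-competitive for every $m$.*

*Proof.* Consider a set of modest items that is inclusion-minimal subject to having size at least 1. Either it is a single item, or it splits into two sets of size less than 1. In both cases its size is at most 2. Thus the cover in Step 2 costs at most $2m$, while every cover costs at least $m$.

Suppose now that $D(t)$ is a cover and $k=k(t)<m$. In every cover, at least $m-k$ knapsacks contain a huge item. So the algorithm holds $m-k$ huge items, and $F(t)$ is a cover. If $X>2$ is the total size of these huge items, then $OPT(D(t))\ge X+k$.

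From the modest items, repeatedly remove a minimal set of size at least 1. This can be done at most $k$ times and leaves size less than 1. Hence
$$c(F(t))<X+2k+1\le2(X+k)\le2\,OPT(D(t)).\qquad\square$$

We do not claim that the constant 2 is optimal. For $m=1$, the optimal deterministic ratio is 1.618 [7].

## References

[1] S. Berndt, L. Epstein, K. Jansen, A. Levin, M. Maack, L. Rohwedder, Online bin covering with limited migration, arXiv:1904.06543, 2019.

[2] J. Csirik, V. Totik, Online algorithms for a dual version of bin packing, Discrete Applied Mathematics, 21:163-167, 1988.

[3] M. Cygan, Ł. Jeż, J. Sgall, Online knapsack revisited, Theory of Computing Systems, 58(1):153-190, 2016.

[4] A.S. Fukunaga, R.E. Korf, Bin completion algorithms for multicontainer packing, knapsack, and covering problems, Journal of Artificial Intelligence Research, 28:393-429, 2007.

[5] A. Gupta, V. Nagarajan, R. Ravi, Robust and MaxMin optimization under matroid and knapsack uncertainty sets, ACM Transactions on Algorithms, 12(1), 2016.

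[6] X. Han, Y. Kawase, K. Makino, H. Yokomaku, Online knapsack problems with a resource buffer, Proc. ISAAC 2019, LIPIcs 149, pp.28:1-28:14, 2019.

[7] X. Han, K. Makino, Online minimization knapsack problem, Technical Report METR 2009-04, University of Tokyo, 2009. Also in Proc. WAOA 2009, Springer, 2010.

[8] K. Iwama, S. Taketomi, Removable online knapsack problems, Proc. ICALP 2002, LNCS 2380, pp.293-305, 2002.

[9] K. Iwama, G. Zhang, Optimal resource augmentations for online knapsack, Proc. APPROX-RANDOM 2007, pp.180-188, 2007.

[10] M.-Y. Kao, J.H. Reif, S.R. Tate, Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem, Information and Computation, 131(1), 1996.
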